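\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\ta}{\widetilde\alpha}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{A sharp second-order lower bound in the\\ network Poisson model with bounded covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network Poisson model of Xu and Wang describes a weighted directed network by $2n$ degree
parameters and a covariate coefficient $\gamma$. To first order, the maximum likelihood estimator
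(MLE) of $\gamma$ is as accurate as an oracle who is told all expected degrees. We determine how
close to this oracle an estimator can get at the next order. Let $m$ be the expected number of
edges, counted with their weights. We assume that $\gamma$ and the covariates are bounded and of
fixed dimension, that the information per edge is nondegenerate, and that no expected degree
exceeds $m/5$. The mean squared error of a truncated, bias-corrected MLE then exceeds that of its
oracle version by an explicit term of order $m^{-2}$. This holds as $m\to\infty$, uniformly in $n$
and however sparse the network is. Our main result is that no estimator can reduce this term, when
the risk is averaged smoothly over $\gamma$ and the worst case is taken over the expected degrees,
provided that some degree sequence meets the assumptions with a margin. If the degrees are much
larger than $\log m$, the bound also holds on shrinking neighborhoods. Thus the $2n$ unknown
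expected degrees cost a bounded number of edges. This number tends to one as $\gamma$ and the
largest degree share tend to zero.
\end{abstract}

\section{Introduction}

\subsection{Background}

Emails, citations and journeys are recorded as counts on the directed edges of a network. Some
nodes are far more active than others, so the effect of a covariate is usually estimated together
with a sender parameter and a receiver parameter for every node. It is natural to ask how much
accuracy these parameters take away.

First-order theory for such models is well developed. For binary edges see \cite{CDS} and
\cite{YLZ}, and with covariates \cite{Graham} and \cite{YJFL}, where the MLE of the covariate
coefficient has a bias comparable to its standard error. \cite{XW} introduced the network Poisson
model for weighted edges. They studied consistency and asymptotic normality when all edge means lie
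between small negative and positive powers of $n$. They also observed that the bias was negligible
in simulations, and asked whether their conditions could be relaxed. \cite{WZY} and \cite{WWY}
treat undirected and bipartite networks under conditions of the same kind. In dense two-way Poisson
models the first-order bias is known to vanish [\cite{FW}, \cite{WZ}]. For sparse networks,
\cite{RLWC} give a Poisson estimator with a centered normal limit, and \cite{FJTY} give minimax
rates for reciprocity in binary data. These results concern rates and limit laws, so they do not
distinguish between estimators that are efficient to first order.

The classical way to make that distinction is the deficiency of \cite{HL}, the number of extra
observations that one procedure needs to match another. In fixed dimension, second-order optimality
is treated by \cite{GS}, \cite{Efron} and \cite{Levit}, and \citet[Chapter 8]{Amari} evaluates the
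information carried by knowledge of a nuisance parameter. That theory does not control its
remainders when the dimension grows. With an infinite-dimensional nuisance parameter the
second-order term can be of larger order, so that the deficiency is infinite [\cite{DGT}].

Our question is also a version of an old one: how much do the margins of a contingency table say
about the association in it [\cite{Fisher}, \cite{Plackett}]? \cite{SY} show in a general model
that their contribution to the log-likelihood ratio is of smaller order than the sample size. The
permanent approximation of \cite{McCullagh} and the chaos expansion of \cite{HLP} contain related
second-order corrections. Dimension-free first-order results for the underlying matrix scaling
problem are due to \cite{RS} and \cite{GH}. To our knowledge, no second-order lower bound over all
estimators has been available for networks or tables of growing size.

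\subsection{The Model}

For $1\le i\ne j\le n$, the weights $a_{ij}$ are independent Poisson variables with means
\begin{equation}\label{model}
\lambda_{ij}=\exp(\mu+\alpha_i+\beta_j+Z_{ij}^\top\gamma),
\end{equation}
where the covariates $Z_{ij}\in\R^p$ are nonrandom. The letters $e,f,g$ stand for ordered pairs of
distinct nodes. For $e=(i,j)$, let $T_e\in\R^{2n}$ have ones in positions $i$ and $n+j$ and zeros
elsewhere. Put
\[
m=\sum_e\lambda_e,\qquad u=\frac1m\sum_e\lambda_eT_e .
\]
We count a weight $a_e$ as $a_e$ edges, so $m$ is the expected number of edges. The vector $mu$ is
the expected bi-degree sequence, and we call $u$ the vector of \emph{degree shares}. It lies in the
product $\mathcal S$ of two probability simplices in $\R^n$.

We parametrize the model by $(m,u,\gamma)$ and compare the statistician with an \emph{oracle} who
knows $(m,u)$. The oracle has only $p$ unknown parameters. Its Fisher information is exactly the
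profile information $H$, whose inverse is the asymptotic variance in Theorem 3 of \cite{XW}. Hence
that variance cannot be improved to first order. (An oracle who knew $\mu,\alpha,\beta$ would in
general have a larger information, and is not the benchmark here.)

Under Assumption \ref{as1} below, we show that the bias-corrected MLE loses
$H^{-1}\Delta H^{-1}+O(m^{-3})$ in mean squared error against the oracle. The matrix $\Delta$ is
explicit and is comparable to the information in a single edge. The expansion is uniform in $n$,
which may even exceed $m$. Under the additional Assumption \ref{as2}, we prove that no estimator
loses less in the worst case over $u$, after a smooth average over $\gamma$.

Section \ref{sec:mle} defines the estimators, and Section \ref{sec:theory} states the results.
Section \ref{sec:num} evaluates the loss in two designs. Section \ref{sec:disc} discusses
limitations. All proofs are in the Appendix.

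\section{Maximum Likelihood Estimation}\label{sec:mle}

Let $u\in\mathcal S$ with $\|u\|_\infty<1/4$. By Lemma \ref{lem:reg} below, there is a unique array
$w_{ij}(u,\gamma)=\exp(\ta_i+\tb_j+Z_{ij}^\top\gamma)$, normalized by $\tb_n=0$, such that
\begin{equation}\label{scale}
\sum_{j\ne i}u_{n+j}w_{ij}=1\quad\text{for all }i,\qquad
\sum_{i\ne j}u_iw_{ij}=1\quad\text{for all }j.
\end{equation}
The means in \eqref{model} are then $\lambda_{ij}(m,u,\gamma)=m\,u_iu_{n+j}w_{ij}(u,\gamma)$.

An array is called \emph{additive} if it has the form $(T_e^\top\theta)_e$. Write $\nabla$ for
differentiation in $\gamma$ with $(m,u)$ fixed, and let $\tZ_e=\nabla\log w_e$. Each coordinate of
$Z-\tZ$ is additive, and differentiating \eqref{scale} gives
\begin{equation}\label{orth}
\sum_e\lambda_e\tZ_eT_e^\top=0 .
\end{equation}
So $\tZ$ is the residual of the $\lambda$-weighted regression of $Z$ on sender and receiver
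indicators. The profile information and the information per edge are
\[
H=\sum_e\lambda_e\tZ_e\tZ_e^\top,\qquad J(u,\gamma)=H/m .
\]

For a nonnegative array $x\neq0$, put $|x|=\sum_ex_e$ and $u(x)=|x|^{-1}\sum_ex_eT_e$. The profile
score is
\begin{equation}\label{score}
U(x,\gamma)=\sum_eZ_e\{x_e-\lambda_e(|x|,u(x),\gamma)\}=\sum_ex_e\tZ_e(u(x),\gamma).
\end{equation}
The second equality uses \eqref{orth} and the fact that the array in braces has zero margins. The
MLE $\hg$ is the solution of $U(a,\hg)=0$. When all observed degrees are positive, this is the
estimator of \cite{XW}. Otherwise it is the same estimator computed after deleting the empty rows
and columns.

The oracle's score is $\sum_e(a_e-\lambda_e)\tZ_e=\sum_ea_e\tZ_e(u,\gamma)$, and its covariance is
$H$. We let the oracle take one scoring step from the MLE:
\[
\hg^{\,o}=\hg+\frac1mJ(u,\hg)^{-1}\sum_ea_e\tZ_e(u,\hg).
\]
Our main lower bound does not depend on this choice, since it refers to the best of all oracle
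estimators.

\section{Theoretical Properties}\label{sec:theory}

\emph{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm and $\succeq$ for the
order of symmetric matrices, in which a scalar stands for a multiple of the identity. Fix $p$ and
positive constants $q,R,\eta$. Constants $c,C,C_r$ and those implied by $O(\cdot)$ and $\asymp$
depend only on these four numbers, unless we say otherwise. They never depend on $n$, $m$, $u$ or
the covariate array. Let
\[
\mathcal D=\{u\in\mathcal S:\ 0<u_l\le1/5\text{ for all }l,\ \ J(u,0)\succeq\eta\}.
\]

\begin{assumption}\label{as1}
We have $\max_e\|Z_e\|\le q$, $\|\gamma\|\le R$ and $u\in\mathcal D$.
\end{assumption}

The condition on $J$ says that no combination of the covariates is close to additive. It plays the
role of a bounded $\kappa_n$ in \cite{XW}, with $m$ in place of $n^2$. Expected degrees may be
arbitrarily small and their ratios may be arbitrarily large. So that moments exist, each estimator
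of $\gamma$ that we construct is set to zero when it is undefined or has norm larger than $R+1$.

\subsection{Second-order expansion of the risk}

Let $V=\sum_e\lambda_eT_eT_e^\top$ be the covariance matrix of the bi-degree sequence, and let
$V^+$ be its pseudoinverse. Define
\[
P_{ef}=T_e^\top V^+T_f,\qquad \bar P_{ef}=P_{ef}+\tZ_e^\top H^{-1}\tZ_f .
\]
The map $\psi\mapsto(\sum_fP_{ef}\lambda_f\psi_f)_e$ is the $\lambda$-weighted projection onto the
additive arrays. The second-order terms are built from two arrays with values in $\R^p$:
\[
M_{ef}=\sum_g\lambda_g\tZ_gP_{ge}P_{gf},\qquad
K_{ef}=\sum_g\lambda_g\tZ_g(\bar P_{ge}\bar P_{gf}-P_{ge}P_{gf}).
\]
Set
\begin{align*}
\Delta&=\frac12\sum_{e,f}\lambda_e\lambda_fM_{ef}M_{ef}^\top,&
B&=-\frac12J^{-1}\sum_e\lambda_e(K_{ee}+M_{ee}),\\
\Omega&=\frac12\sum_{e,f}\lambda_e\lambda_fK_{ef}K_{ef}^\top,&
B^o&=-\frac12J^{-1}\sum_e\lambda_eK_{ee}.
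\end{align*}
For $v\in\R^p$, let $V_v=\sum_e\lambda_e(v^\top\tZ_e)T_eT_e^\top$. This is the derivative of $V$
when $\gamma$ moves in the direction $v$. Since $v^\top M_{ef}=T_e^\top V^+V_vV^+T_f$,
\begin{equation}\label{trace}
v^\top\Delta v=\tfrac12\tr(V^+V_vV^+V_v).
\end{equation}
Thus $\Delta$ is the Fisher information about $\gamma$ in a normal vector with the same mean and
covariance as the bi-degree sequence.

We need these quantities to be bounded and smooth uniformly in $n$. Call a function of $(u,\gamma)$
\emph{regular} if it is smooth, including at the boundary of $\mathcal S$, and if for every
$r\ge0$ its $r$th derivative along any tangent directions of $\ell_1$-norm at most one is bounded by
$C_r$. For a family indexed by nodes or pairs, the bounds must not depend on the index. Let
\[
\mathcal U=\{(u,\gamma)\in\mathcal S\times\R^p:\ \|u\|_\infty<1/4,\ J(u,0)\succ\eta/2,\
\|\gamma\|<R+1\}.
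\]

\begin{lemma}\label{lem:reg}
Suppose that $\max_e\|Z_e\|\le q$. For $\|u\|_\infty<1/4$ and any $\gamma$, the system
\eqref{scale} has a unique solution. The functions $\log w_e$, $\tZ_e$ and $J$ are regular on
$\{\|u\|_\infty<1/4,\ \|\gamma\|<R+1\}$. The functions $J^{-1}$, $mM_{ef}$, $mK_{ef}$, $B$, $B^o$,
$\Omega$ and $\Delta$ do not depend on $m$, and they extend from positive $u$ to regular functions
on $\mathcal U$.
\end{lemma}

The bias-corrected estimators are
\[
\hg_{bc}=\hg-B(u(a),\hg)/|a|,\qquad \hg^{\,o}_{bc}=\hg^{\,o}-B^o(u,\hg)/m .
\]

\begin{theorem}\label{th:exp}
Under Assumption \ref{as1}, as $m\to\infty$, we have $\E\hg=\gamma+B/m+O(m^{-2})$ with
$\|B\|\le C$, and
\begin{align*}
\E(\hg_{bc}-\gamma)(\hg_{bc}-\gamma)^\top&=H^{-1}+H^{-1}(\Omega+\Delta)H^{-1}+O(m^{-3}),\\
\E(\hg^{\,o}_{bc}-\gamma)(\hg^{\,o}_{bc}-\gamma)^\top&=H^{-1}+H^{-1}\Omega H^{-1}+O(m^{-3}).
\end{align*}
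\end{theorem}

For fixed $n$ and $u$, expansions of this form are classical, and $B/m$ is the usual bias formula
for generalized linear models [\cite{CM}]. The content of Theorem \ref{th:exp} is that the
coefficients and the remainders are bounded uniformly in $n$ and $u$.

Fix a unit vector $v$. By Theorem \ref{th:exp}, the estimator $v^\top\hg_{bc}$ with
$m+\mathfrak d$ expected edges has the same mean squared error as $v^\top\hg^{\,o}_{bc}$ with $m$
expected edges, up to $O(m^{-3})$, where
\[
\mathfrak d=\frac{v^\top J^{-1}\Delta J^{-1}v}{v^\top J^{-1}v}.
\]
This is the deficiency of the MLE, measured in edges.

\begin{theorem}\label{th:one}
Under Assumption \ref{as1}, $cJ\preceq\Delta\preceq CJ$ and
$\|\Delta-J\|\le C(\|u\|_\infty+\|\gamma\|)$. Consequently,
\[
c\le\mathfrak d\le C,\qquad \mathfrak d=1+O(\|u\|_\infty+\|\gamma\|).
\]
\end{theorem}

\begin{remark}
The trace in \eqref{trace} runs over $2n-1$ dimensions, so one might expect it to be of order $n$.
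It is bounded because the variance of a Poisson degree equals its mean. When the expected degrees
are fixed, the diagonal of $V$ does not move with $\gamma$, and so $V_v$ has zero diagonal. For
binary edges this cancellation fails in general.
\end{remark}

\begin{remark}
Lemma \ref{lem:exp} below gives $H^{1/2}(\hg-\gamma)=H^{-1/2}\sum_e\tZ_e(a_e-\lambda_e)+O_p(m^{-1/2})$.
The leading term is a centered compound Poisson vector with identity covariance and jumps
$O(m^{-1/2})$, so it is asymptotically standard normal. Hence, under Assumption \ref{as1}, the bias
term $B_*$ in Theorem 3 of \cite{XW} should be zero, as \cite{FW} found for dense panels. The
printed expression for $B_*$ changes when a constant is added to all $Z_{ij}$, although $\hg$ does
not. It vanishes when $Z_{ij}$ is replaced by $\tZ_{ij}$. The actual bias is $O(1/m)$, in agreement
with the simulations in \cite{XW}.
\end{remark}

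\subsection{Lower bounds}

We now consider any sequence of problems with $m\to\infty$. The number of nodes and the covariates,
as well as $u^0$ and $\tau$ below, may depend on $m$. The statistician is told $m$ and is told that
$u$ belongs to a set $\mathcal N$.

\begin{assumption}\label{as2}
We have $\max_e\|Z_e\|\le q$, and there is $u^0\in\mathcal D$ with $\|u^0\|_\infty\le1/6$ and
$J(u^0,0)\succeq2\eta$. Moreover, one of the following holds:
\begin{enumerate}
\item[(i)] $\mathcal N=\mathcal D$;
\item[(ii)] $\mathcal N=\{u\in\mathcal D:\max_l|u_l/u^0_l-1|\le\tau\}$, where $0<\tau\le1$ and
$\tau^2\min_l(mu^0_l)/\log m\to\infty$.
\end{enumerate}
\end{assumption}

No lower bound can hold at a single value of $\gamma$, because a constant estimator has zero risk
there. We therefore fix a continuously differentiable probability density $\pi$ on $\R^p$ that is
supported in $\{\|\gamma\|\le R\}$ and satisfies $\int\|\nabla\log\pi\|^2\pi<\infty$. Its support
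may be as small as we like. For a unit vector $v$ and an estimator $\widehat t$ of $v^\top\gamma$,
put
\begin{gather*}
\mathcal R(\widehat t,u)=\int\E_{m,u,\gamma}(\widehat t-v^\top\gamma)^2\,\pi(\gamma)\,d\gamma,\qquad
\mathcal R^*(u)=\inf_{\widehat t}\mathcal R(\widehat t,u),\\
\mathcal C(u)=\int v^\top H^{-1}\Delta H^{-1}v\;\pi(\gamma)\,d\gamma .
\end{gather*}
Here $\mathcal R^*(u)$ is the smallest risk available to the oracle. By Theorem \ref{th:one},
$\mathcal C(u)\asymp m^{-2}$. The next theorem is our main result.

\begin{theorem}\label{th:main}
Under Assumption \ref{as2},
\[
\lim_{m\to\infty}\ \inf_{\widehat t}\ \sup_{u\in\mathcal N}\
\frac{\mathcal R(\widehat t,u)-\mathcal R^*(u)}{\mathcal C(u)}=1,
\]
where the infimum is over all estimators. The limit is approached arbitrarily closely by adding to
$v^\top\hg_{bc}$ a correction of order $1/|a|$ that does not use $m$, $u^0$ or $\tau$.
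\end{theorem}

\begin{remark}
Case (i) has no sparsity condition. In case (ii), suppose that the edge means are of constant
order. The condition then reads $\tau\gg(\log n/n)^{1/2}$, which is the $\ell_\infty$-rate for the
degree parameters in Theorem 1 of \cite{XW}. So advance knowledge of the expected degrees to any
coarser precision saves none of the loss $\mathcal C(u)$. Some condition on $\tau$ is necessary,
since $\tau=0$ describes the oracle.
\end{remark}

Among nearly unbiased estimators, $\hg_{bc}$ itself cannot be improved.

\begin{theorem}\label{th:unb}
Let Assumption \ref{as2} hold, and let $\Theta$ be a fixed open ball in $\{\|\gamma\|\le R\}$.
Suppose that $|\widehat t|\le R+1$ and that $\E\widehat t-v^\top\gamma=o(1/m)$ uniformly on
$\mathcal N\times\Theta$. Then
\[
\liminf_{m\to\infty}\ m^2\sup_{\mathcal N\times\Theta}
\Big[\E(\widehat t-v^\top\gamma)^2-v^\top\{H^{-1}+H^{-1}(\Omega+\Delta)H^{-1}\}v\Big]\ge0 .
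\]
\end{theorem}

\section{Numerical Examples}\label{sec:num}

We compute the limit of $\mathfrak d=\Delta/J$ as $n\to\infty$ in two designs with $p=1$ and
$u_l=1/n$. Write $\rho=\tanh\gamma$ and $w_{ii}=0$.

\subsection{A binary node attribute}

Let $X_i=1$ for half of the nodes and $X_i=-1$ for the others, and let $Z_{ij}=X_iX_j$. Matching
covariates of this kind are used in the Enron analysis of \cite{XW}. The symmetric matrix
$(w_{ij}/n)$ has eigenvectors that do not depend on $\gamma$. Its eigenvalues are $1$,
$\rho+O(1/n)$, and $n-2$ further eigenvalues of size $O(1/n)$, and the same error bounds hold for
their derivatives. Each eigenvalue $\sigma\ne1$, with derivative $\dot\sigma$, contributes
$\frac12\dot\sigma^2\{(1+\sigma)^{-2}+(1-\sigma)^{-2}\}$ to \eqref{trace}. Therefore
$\Delta\to1+\rho^2$. Since $J\to1-\rho^2$, we get $\mathfrak d\to\cosh2\gamma$.

\subsection{An edge attribute of high rank}

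Let $Z$ have zero diagonal, entries $\pm1$ elsewhere, zero row and column sums, and $\|Z\|=o(n)$.
Paley tournaments give such matrices, of rank $n-1$. Here $w_{ij}=n(1+\rho Z_{ij})/(n-1)$,
$\tZ_{ij}=Z_{ij}-\rho$ and $J=1-\rho^2$. Inequality \eqref{sandwich} in the Appendix holds with
$\sigma\le(1+\|Z\|)/(n-1)$, and it gives $\Delta\to(1-\rho^2)^2$. So
$\mathfrak d\to1/\cosh^2\gamma$.

\begin{table}[h]\centering
\caption{The limiting cost of the unknown expected degrees, in edges.}
\vskip5pt
\begin{tabular}{lcccc}
\hline
 & $\gamma=0$ & $\gamma=0.25$ & $\gamma=0.5$ & $\gamma=1$\\
\hline
Node attribute & 1 & 1.13 & 1.54 & 3.76\\
Edge attribute & 1 & 0.94 & 0.79 & 0.42\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Under our assumptions, the accuracy of the MLE of $\gamma$ is governed by the expected number of
edges, with no further dependence on the number of nodes in the error bounds. Against the oracle it
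loses a bounded number of edges, and this loss cannot be reduced in the sense of Theorems
\ref{th:main} and \ref{th:unb}.

The constants depend on $p,q,R$ and $\eta$. The first example shows that the cost can grow
exponentially with $|\gamma|$, so the bound on $\gamma$ cannot simply be dropped. We have not
optimized the share $1/5$, and we do not know whether the logarithm in Assumption \ref{as2}(ii) is
needed. The proofs use independent Poisson weights throughout. Overdispersion and reciprocity are
not covered.

\section{Appendix: Proofs for theorems}

We use the following rules for regular functions. Regularity is preserved by sums and products of
boundedly many terms, by composition with a fixed smooth function, and by differentiation. If the
functions $\psi_l$ are regular, so is $\sum_lu_l\psi_l$. Indeed, a derivative that falls on the
weights replaces $u$ by a vector of $\ell_1$-norm at most one. Once $w_e$ is known to be regular,
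the same therefore holds for averages $m^{-1}\sum_e\lambda_e\psi_e$.

Write $\partial_e=\partial/\partial x_e$. We have $\partial_eu(x)=\{T_e-u(x)\}/|x|$. Hence, for
regular $\psi$, the partial derivatives of order $r$ of $x\mapsto\psi(u(x),\gamma)$ are
$O(|x|^{-r})$.

\subsection{Proof of Lemma \ref{lem:reg}}

We differentiate the scaling equations in the supremum norm, as \cite{CL} do for positive kernels.
The zero diagonal requires a separate a priori bound. Write $u'_j=u_{n+j}$, and let $\gamma$ range
over a fixed ball, so that $\exp(Z_e^\top\gamma)\asymp1$.

\emph{Step 1: a priori bounds.} Given a solution of \eqref{scale} and $l\le n$, put
\[
X_{-l}=\sum_{i\ne l}u_ie^{\ta_i},\qquad Y_{-l}=\sum_{j\ne l}u'_je^{\tb_j},\qquad
Y=\sum_ju'_je^{\tb_j}.
\]
The matrix $(u_iu'_jw_{ij})$ has mass less than $1/4$ in column $l$. It has mass more than $1/2$
outside row $l$ and column $l$. Thus $X_{-l}u'_le^{\tb_l}\le C$ and $X_{-l}Y_{-l}\ge c$. It follows
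that $u'_le^{\tb_l}\le CY_{-l}$, so $Y_{-l}\asymp Y$. The row equations now give
$e^{\ta_l}\asymp1/Y$ for all $l$. By symmetry, the numbers $e^{\tb_j}$ are comparable with one
another. As $\tb_n=0$, all $\ta_i$ and $\tb_j$ are bounded, and $w_e\asymp1$.

\emph{Step 2: uniqueness.} If $w$ and $w^*$ are solutions, then $\log(w/w^*)$ is additive, so
\[
\sum_{i\ne j}u_iu'_j(w_{ij}-w^*_{ij})\log(w_{ij}/w^*_{ij})=0 .
\]
Hence $w_{ij}=w^*_{ij}$ whenever $u_iu'_j>0$. Each half of $u$ has at least five positive entries,
so these pairs form a connected bipartite graph. On its vertices, $\ta-\ta^*=t$ and $\tb-\tb^*=-t$
for one constant $t$. Equations \eqref{scale} extend this to all nodes, and the normalization gives
$t=0$.

\emph{Step 3: existence and regularity.} Given $\tb$ with $\tb_n=0$, define
\[
\ta_i=-\log\sum_{j\ne i}u'_je^{\tb_j+Z_{ij}^\top\gamma},\qquad
\beta^\sharp_j=-\log\sum_{i\ne j}u_ie^{\ta_i+Z_{ij}^\top\gamma},\qquad
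\Phi_j(\tb)=\beta^\sharp_j-\beta^\sharp_n .
\]
At a fixed point of $\Phi$, comparing total masses gives $\beta^\sharp_n=0$. So the fixed points
are exactly the solutions of \eqref{scale}.

At a solution, the Jacobian of $\tb\mapsto\beta^\sharp$ is the product of the stochastic matrices
$(u_iw_{ij})_{j,i}$ and $(u'_jw_{ij})_{i,j}$. Any two rows of the latter have common mass at least
$\frac12\min_ew_e\ge c$. Hence $\Phi'$ contracts the norm $\max_j\tb_j-\min_j\tb_j$ by a factor
$1-c$. On $\{\tb_n=0\}$ this norm is within a factor two of the supremum norm. Thus
$(\mathrm{Id}-\Phi')^{-1}$ is bounded in the supremum norm.

By the implicit function theorem, the set of $(u,\gamma)$ with a solution is relatively open in the
convex domain under consideration. By Step 1 it is relatively closed. It contains the point with
uniform $u$ and $\gamma=0$, so it is the whole domain.

At a solution, the sums inside the logarithms are bounded above and below. Therefore every
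derivative of $\ta$ and $\Phi$ is a bounded multilinear map into $\ell_\infty$, when increments of
$\tb$ are measured in $\ell_\infty$ and increments of $(u,\gamma)$ in $\ell_1$. Differentiate the
identity $\tb=\Phi(\tb;u,\gamma)$ $r$ times. The $r$th derivative of $\tb$ equals
$(\mathrm{Id}-\Phi')^{-1}$ applied to a sum of at most $C_r$ terms that involve only lower
derivatives of $\tb$. By induction $\tb_j$ and $\ta_i$ are regular. Hence so are $\log w_e$,
$\tZ_e$ and $J$.

\emph{Step 4: derivative formulas.} By \eqref{orth},
\[
v^\top J(u,\gamma)v=\min_\theta\sum_{i\ne j}u_iu'_jw_{ij}(v^\top Z_{ij}-T_{ij}^\top\theta)^2 .
\]
Step 1 thus gives $J(u,\gamma)\succeq cJ(u,0)$, and $J^{-1}$ is regular on $\mathcal U$.

Now let $x$ be positive, and evaluate all quantities at $(|x|,u(x),\gamma)$. We claim that
\begin{equation}\label{ders}
\partial_f\log\lambda_e=P_{ef},\quad \partial_eU=\tZ_e,\quad \partial_f\tZ_e=-M_{ef},\quad
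\nabla\tZ_e=-\sum_g\lambda_gP_{eg}\tZ_g\tZ_g^\top .
\end{equation}
The array $\partial_f\log\lambda$ is additive, say $(T_e^\top\theta)_e$. Differentiating
$\sum_e\lambda_eT_e=\sum_ex_eT_e$ gives $V\theta=T_f$, which proves the first formula. The second
follows from the first and \eqref{score}. For the last two, note that $\sum_g\lambda_g\psi_g\tZ_g$
vanishes identically for each fixed additive $\psi$. So any first derivative $\partial$, in $x$ or
in $\gamma$, satisfies
\[
\sum_g\lambda_g\psi_g\,\partial\tZ_g=-\sum_g\lambda_g\psi_g\tZ_g\,\partial\log\lambda_g .
\]
Take $\psi_g=P_{eg}$. Since $\partial\tZ$ is additive, the left side equals $\partial\tZ_e$. This
proves \eqref{ders}.

By the third formula, $-mM_{ef}$ is the derivative of $\tZ_e$ in the direction $T_f-u$, so it is
regular. Next put
\[
\xi_e=H^{-1}\tZ_e,\qquad
N_e=-\nabla\tZ_e+\frac12\sum_g\lambda_g\tZ_g\tZ_g^\top(\tZ_g^\top\xi_e).
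\]
Both $m\xi_e$ and $N_e$ are regular on $\mathcal U$. Expanding the definition of $K$ and using the
fourth formula gives
\begin{equation}\label{KN}
K_{ef}=N_e\xi_f+N_f\xi_e .
\end{equation}
So $mK_{ef}$ is regular. The claims about $B,B^o,\Omega,\Delta$ follow by averaging. \qed

\medskip
We will need cutoff functions. Fix $t_1<t_2\le1/4$ and $\eta_1>\eta_2>0$. For suitable fixed smooth
functions $\zeta_0,\zeta_1$ with values in $[0,1]$, the function
\begin{equation}\label{cut}
\chi(u)=\zeta_0(J(u,0))\prod_{l=1}^{2n}\zeta_1(u_l)
\end{equation}
equals one where $\|u\|_\infty\le t_1$ and $J(u,0)\succeq\eta_1$, and has support inside
$\{\|u\|_\infty<t_2,\ J(u,0)\succ\eta_2\}$. A partial derivative of order $r$ affects at most $r$
factors of the product. Hence $\chi$, extended by zero, is regular on all of $\mathcal S$.

\subsection{Proof of Theorem \ref{th:exp}}

Let $\varepsilon_e=a_e-\lambda_e$, and define the first two multiple Poisson integrals by
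\[
I_1(\psi)=\sum_e\psi_e\varepsilon_e,\qquad
I_2(\psi)=\sum_{e,f}\psi_{ef}\varepsilon_e\varepsilon_f-\sum_e\psi_{ee}a_e .
\]
Let $1_e$ be the unit array at $e$, and let $D_eF(x)=F(x+1_e)-F(x)$. We use the Poisson chaos
expansion [\cite{LP}]. It states that if $\E F(a)^2<\infty$, then
\[
F(a)=\sum_{r\ge0}\frac1{r!}I_r\big(\E D_{e_1}\cdots D_{e_r}F(a)\big),
\]
where the terms are orthogonal and
$\E I_r(\psi)^2=r!\sum\lambda_{e_1}\cdots\lambda_{e_r}\psi_{e_1\ldots e_r}^2$ for symmetric $\psi$.

Write $F\in\mathcal F_s$ if $F$ is smooth on the nonnegative orthant and, for every $r\ge0$, its
partial derivatives of order $r$ are bounded by $C_rm^{-s-r}$. The next lemma is a Poisson version
of the expansions for smooth functionals of empirical measures in \cite{CST}.

\begin{lemma}\label{lem:poi}
Let $m\ge1$ and $F\in\mathcal F_0$, and put $\bar F(x)=F(x)+\frac12\sum_fx_f\partial_f^2F(x)$. Then
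$\E\{F(a)-F(\lambda)\}^{2r}\le C_rm^{-r}$ for every integer $r\ge1$. Moreover,
\[
F(a)=F_0+I_1(F_1)+\tfrac12I_2(F_2)+F_3,
\]
where the four terms are orthogonal, $\E F_3^2=O(m^{-3})$, and
\[
F_0=\bar F(\lambda)+O(m^{-2}),\quad F_{1,e}=\partial_e\bar F(\lambda)+O(m^{-3}),\quad
F_{2,ef}=\partial_e\partial_fF(\lambda)+O(m^{-3}).
\]
\end{lemma}

\begin{proof}
Let $a_t=\lambda+t\varepsilon$ for $0\le t\le1$. For $G\in\mathcal F_s$, the Poisson identity
$\E\varepsilon_e\psi(a)=\lambda_e\E D_e\psi(a)$ gives
\begin{equation}\label{interp}
\frac d{dt}\E G(a_t)=\sum_e\lambda_e\int_0^t\E\,\partial_e^2G(a_t+y1_e)\,dy .
\end{equation}
Hence $\E G(a_t)=G(\lambda)+O(m^{-s-1})$. Apply this to $\partial_e^2G\in\mathcal F_{s+2}$. The
integrand in \eqref{interp} is then $\partial_e^2G(\lambda)+O(m^{-s-3})$, and so
\begin{equation}\label{mean}
\E G(a)=G(\lambda)+\frac12\sum_e\lambda_e\partial_e^2G(\lambda)+O(m^{-s-2}).
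\end{equation}

For the moments, let $W=F-F(\lambda)$. We have $|\partial_e^2(W^{2r})|\le C_rm^{-2}W^{2r-2}$ and
$|W(a_t+y1_e)|\le|W(a_t)|+C/m$. By \eqref{interp},
\[
\sup_t\E W(a_t)^{2r}\le C_rm^{-1}\Big\{\sup_t\E W(a_t)^{2r-2}+m^{-(2r-2)}\Big\}.
\]
The moment bound follows by induction.

Take $F_0,F_1,F_2$ from the chaos expansion. The formulas for them follow from \eqref{mean} and
\[
D_eF=\partial_eF+\tfrac12\partial_e^2F+O(m^{-3}),\qquad D_eD_fF=\partial_e\partial_fF+O(m^{-3}).
\]
Finally, apply the chaos expansion to $D_eD_fD_gF$ and use $r!\ge(r-3)!$. This gives
\[
\E F_3^2\le\sum_{e,f,g}\lambda_e\lambda_f\lambda_g\,\E\{D_eD_fD_gF(a)\}^2=O(m^{-3}).\qedhere
\]
\end{proof}

For a regular $\phi:\mathcal U\to\R^p$, define
\[
\hg_\phi=\hg+\frac{(\phi-B)(u(a),\hg)}{|a|},\qquad
\hg^{\,o}_\phi=\hg^{\,o}+\frac{(\phi-B^o)(u,\hg)}m,
\]
and put $\mathcal E(\phi)=\phi\phi^\top+(\nabla\phi)J^{-1}+J^{-1}(\nabla\phi)^\top$, where
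$\nabla\phi$ is the Jacobian matrix. Theorem \ref{th:exp} follows from the cases $\phi=B$ and
$\phi=0$ of the next lemma. Its constants may also depend on the regularity bounds of $\phi$.

\begin{lemma}\label{lem:exp}
Under Assumption \ref{as1}, as $m\to\infty$, we have $\E\hg_\phi=\gamma+\phi/m+O(m^{-2})$ and
\begin{align}
\hg_\phi-\gamma&=\phi/m+I_1(\xi)-\tfrac12H^{-1}I_2(K+M)+O_{L^2}(m^{-3/2}),\label{stoch}\\
\E(\hg_\phi-\gamma)(\hg_\phi-\gamma)^\top
&=H^{-1}+H^{-1}(\Omega+\Delta)H^{-1}+m^{-2}\mathcal E(\phi)+O(m^{-3}).\label{mse}
\end{align}
The same statements hold for $\hg^{\,o}_\phi$ with $M$ and $\Delta$ deleted.
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} Fix the true $(m,u,\gamma)$. Let $\mathcal G$ be the set of
nonnegative $x$ such that
\[
m/2<|x|<2m,\qquad (u(x),\gamma)\in\mathcal U,\qquad \|U(x,\gamma)\|<c_0m .
\]
We have $\nabla U(x,\gamma')=-|x|J(u(x),\gamma')$. For $x\in\mathcal G$ this matrix is negative
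definite for all $\gamma'$, and it is at most $-cm$ for $\|\gamma'\|<R+1$. If $c_0$ is small,
$U(x,\cdot)$ therefore has a unique zero $\Gamma(x)$, and $\|\Gamma(x)-\gamma\|\le1/2$. By
\eqref{ders} and continuity,
\[
\partial_e\Gamma(x)=|x|^{-1}(J^{-1}\tZ_e)(u(x),\Gamma(x)).
\]
By induction, $\Gamma$ obeys the bounds of $\mathcal F_0$ on $\mathcal G$. So do the functions that
define $\hg^{\,o}$, $\hg_\phi$ and $\hg^{\,o}_\phi$ before truncation. Let $F$ be either of the last
two.

Take $\chi$ from \eqref{cut} with $(t_1,t_2,\eta_1,\eta_2)=(1/5,1/4,\eta,\eta/2)$. Multiply
$\chi(u(x))$ by smooth cutoffs in $|x|/m$ and $U(x,\gamma)/m$. This gives $\omega_0\in\mathcal F_0$
with values in $[0,1]$, supported in $\mathcal G$, and with $\omega_0(\lambda)=1$. Let
$\omega=\zeta(\omega_0)$, where $\zeta$ is smooth, vanishes near $0$ and equals one on $[1/2,1]$.
Then $\omega F\in\mathcal F_0$, and $\omega F=F$ near $\lambda$.

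By the moment bound in Lemma \ref{lem:poi}, the events $\omega_0(a)<1/2$ and
$\|(\omega F)(a)\|>R+1$ have probability $O(m^{-r})$ for every fixed $r$. Outside these events the
estimator equals $(\omega F)(a)$, and both are bounded. We may therefore apply Lemma \ref{lem:poi}
to the estimator, using the derivatives of $F$ at $\lambda$.

\emph{Step 2: derivatives at $\lambda$.} We have $\Gamma(\lambda)=\gamma$ and
$\partial_e\Gamma(\lambda)=\xi_e$. Let $\Lambda(x)=\lambda(|x|,u(x),\Gamma(x))$ be the fitted array.
By \eqref{ders}, $\partial_e\log\Lambda_g(\lambda)=\bar P_{ge}$. With $\tZ$ frozen at the true
parameter, the likelihood equations give $\sum_g\tZ_g\{x_g-\Lambda_g(x)\}=0$ for all
$x\in\mathcal G$. Differentiating twice at $\lambda$,
\[
\sum_g\lambda_g\tZ_g\{\bar P_{ge}\bar P_{gf}+\partial_e\partial_f\log\Lambda_g\}=0 .
\]
The array $\partial_e\partial_f\log\Lambda_g$ is the sum of an additive array and
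$\tZ_g^\top\partial_e\partial_f\Gamma$. By \eqref{orth},
\begin{equation}\label{hess}
\partial_e\partial_f\Gamma(\lambda)=-H^{-1}(K_{ef}+M_{ef}).
\end{equation}

The function defining $\hg^{\,o}$ is
$\Gamma^o(x)=\Gamma(x)+m^{-1}J(u,\Gamma(x))^{-1}\Xi(x,\Gamma(x))$, where
\[
\Xi(x,\gamma')=\sum_ex_e\tZ_e(u,\gamma')-U(x,\gamma').
\]
By \eqref{score} and \eqref{ders}, both $\Xi(\lambda,\gamma')$ and $\partial_e\Xi(\lambda,\gamma')$
vanish for all $\gamma'$, and $\partial_e\partial_f\Xi(\lambda,\gamma)=M_{ef}$. Hence
\begin{equation}\label{hesso}
\Gamma^o(\lambda)=\gamma,\qquad\partial_e\Gamma^o(\lambda)=\xi_e,\qquad
\partial_e\partial_f\Gamma^o(\lambda)=-H^{-1}K_{ef}.
\end{equation}

\emph{Step 3: moments.} For $\hg_\phi$, write $\bar F=\Gamma+\Psi+\Psi'$ near $\lambda$, where
\[
\Psi(x)=\frac{(\phi-B)(u(x),\Gamma(x))}{|x|}+\frac12\sum_fx_f\partial_f^2\Gamma(x).
\]
Here $\Psi$ and $\Psi'$ obey the bounds of $\mathcal F_1$ and $\mathcal F_2$, respectively. By
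\eqref{hess} and the definition of $B$, we have $\Psi(\lambda(m,u,\gamma'))=\phi(u,\gamma')/m$ for
all $\gamma'$ near $\gamma$. Lemma \ref{lem:poi} now gives
\begin{gather*}
F_0=\gamma+\phi/m+O(m^{-2}),\qquad F_{1,e}=\xi_e+\partial_e\Psi(\lambda)+O(m^{-3}),\\
F_{2,ef}=-H^{-1}(K_{ef}+M_{ef})+O(m^{-3}).
\end{gather*}
Since $\partial_e\Psi=O(m^{-2})$, this proves the formula for the mean and \eqref{stoch}.

Differentiating the identity for $\Psi$ in $\gamma'$ gives
$\sum_e\lambda_e\,\partial_e\Psi(\lambda)\tZ_e^\top=\nabla\phi/m$. Therefore
\[
\sum_e\lambda_eF_{1,e}F_{1,e}^\top
=H^{-1}+m^{-2}\{(\nabla\phi)J^{-1}+J^{-1}(\nabla\phi)^\top\}+O(m^{-3}).
\]
The array $M_{ef}$ is additive in each index. So \eqref{orth} and \eqref{KN} give
$\sum_{e,f}\lambda_e\lambda_fM_{ef}K_{ef}^\top=0$, and
\[
\frac12\sum_{e,f}\lambda_e\lambda_fF_{2,ef}F_{2,ef}^\top=H^{-1}(\Omega+\Delta)H^{-1}+O(m^{-3}).
\]
Adding the squared bias proves \eqref{mse}. For $\hg^{\,o}_\phi$, repeat this step with
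$\Gamma^o$, $B^o$ and \eqref{hesso}.
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}

Let $\mathsf D=\operatorname{diag}(mu)$. The matrix $\mathsf V=\mathsf D^{-1/2}V\mathsf D^{-1/2}$
has identity diagonal blocks and off-diagonal block $\mathsf W=((u_iu'_j)^{1/2}w_{ij})$, where
$w_{ii}=0$. Put $y=(u_i^{1/2})_{i\le n}$ and $y'=((u'_j)^{1/2})_{j\le n}$. By \eqref{scale},
$\mathsf Wy'=y$ and $\mathsf W^\top y=y'$. So the plane spanned by $(y,0)$ and $(0,y')$ is invariant
under $\mathsf V$. It contains the kernel of $\mathsf V$, which is spanned by $(y,-y')$. On the
orthogonal complement of this plane, the extreme eigenvalues of $\mathsf V$ are $1\pm\sigma$, where
$\sigma=\|\mathsf W-yy'^\top\|$. In particular, $\sigma<1$.

By \eqref{orth}, the matrix $\mathsf D^{-1/2}V_v\mathsf D^{-1/2}$ has zero diagonal blocks and
vanishes on the plane. Its squared Frobenius norm is $2v^\top\Delta_1v$, where
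$\Delta_1=m^{-1}\sum_e\lambda_ew_e\tZ_e\tZ_e^\top$. The range of $V_v$ lies in that of $V$, so any
generalized inverse may be used in \eqref{trace}. With
$\mathsf D^{-1/2}\mathsf V^+\mathsf D^{-1/2}$ we obtain
\begin{equation}\label{sandwich}
(1+\sigma)^{-2}\Delta_1\preceq\Delta\preceq(1-\sigma)^{-2}\Delta_1 .
\end{equation}
Since $w_e\ge c$, this gives $\Delta\succeq cJ$. The bound $\Delta\preceq CJ$ follows from Lemma
\ref{lem:reg}.

Let $t=\|u\|_\infty+\|\gamma\|$. At $\gamma=0$, put $X=\sum_iu_ie^{\ta_i}$ and
$Y=\sum_ju'_je^{\tb_j}$. Equations \eqref{scale} show that $e^{\ta_i}Y$ and $e^{\tb_j}X$ are
$1+O(\|u\|_\infty)$. Averaging over $i$ gives the same for $XY$, and hence for $w_e(u,0)$. By
regularity, $w_e(u,\gamma)=1+O(t)$. Thus $\Delta_1=J+O(t)$.

The off-diagonal part of $\mathsf W-yy'^\top$ has Frobenius norm $O(t)$, and its diagonal entries
are at most $\|u\|_\infty$ in absolute value. So $\sigma=O(t)$. For small $t$, \eqref{sandwich}
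gives $\|\Delta-J\|\le Ct$. For other $t$ this holds because $\Delta$ and $J$ are bounded. \qed

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:unb}}

We show that $\hg_\phi$ is almost a posterior mean for a suitable $\phi$. This Bayesian route to
second-order optimality goes back to \cite{GS}. In place of a Laplace expansion in $2n$ dimensions,
we use two exact integrations by parts. The first is in $\gamma$. The second is in $u$, under the
Dirichlet prior of \cite{Ferguson}.

Fix $\delta\in(0,1)$. Choose a smooth, compactly supported function $\ell:\R^p\to\R^p$ with
$\int\|\ell-\nabla\log\pi\|^2\pi\le\delta^2$. From now on,
\[
\phi=\dv J^{-1}+J^{-1}\ell,
\]
where the divergence is taken in $\gamma$, row by row. This function is regular. Constants $C$ may
now depend on $\pi$. Constants $C_\delta$ and terms $o(1)$ may also depend on $\delta$. Let
$\mathcal L=\mathcal L(a;u,\gamma)$ be the likelihood.

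\begin{lemma}\label{lem:G1}
Let $u\in\mathcal D$ and $\gamma\sim\pi$. There is $G_1=G_1(a,u,\gamma)$ such that
$\E(G_1\mid a,u)=0$ and
\[
\|\hg^{\,o}_\phi-\gamma-G_1\|_{L^2}\le C\delta/m+C_\delta m^{-3/2}.
\]
\end{lemma}

\begin{proof}
Let $L_e=H^{-1}N_eH^{-1}$, so that $m^2L_e$ is regular, and let
$L=H^{-1}-\sum_eL_e\varepsilon_e$. Define
\[
G_1=\frac{\dv(L\mathcal L\pi)}{\mathcal L\pi}=\dv L+L\{I_1(\tZ)+\nabla\log\pi\}.
\]
For each $a$, the integral of $\dv(L\mathcal L\pi)$ over $\gamma$ is zero. Hence
$\E(G_1\mid a,u)=0$.

Using $\nabla\varepsilon_e=-\lambda_e\tZ_e$ and \eqref{KN}, we find
\begin{align*}
\dv L&=\dv H^{-1}-\sum_e(\dv L_e)\varepsilon_e+\sum_e\lambda_eL_e\tZ_e,\\
L\,I_1(\tZ)&=I_1(\xi)-\tfrac12H^{-1}I_2(K)-\sum_ea_eL_e\tZ_e .
\end{align*}
Therefore
\begin{align*}
G_1={}&\phi/m+I_1(\xi)-\tfrac12H^{-1}I_2(K)+H^{-1}(\nabla\log\pi-\ell)\\
&-\sum_e(\dv L_e+L_e\tZ_e+L_e\nabla\log\pi)\,\varepsilon_e .
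\end{align*}
The last two terms have $L^2$-norms at most $C\delta/m$ and $Cm^{-3/2}$. The oracle version of
\eqref{stoch} completes the proof.
\end{proof}

For $k\ge1$, let $\Pi_0$ be the law under which the two halves of $u$ are independent Dirichlet
vectors, with parameters given by the two halves of $ku^0$. Let $u^{(l)}$ be the vector obtained
from $u$ by setting to zero the half that does not contain coordinate $l$. Let $\bar\partial_l$ be
the derivative in the tangent direction $\mathbf e_l-u^{(l)}$, where $\mathbf e_l$ is the $l$th unit
vector. For smooth functions $\psi_l$ on $\mathcal S$,
\begin{equation}\label{dir}
\int\sum_{l=1}^{2n}\big\{k(u^0_l-u_l)\psi_l+u_l\bar\partial_l\psi_l\big\}\,d\Pi_0=0 .
\end{equation}
To see this, obtain each half of $u$ by normalizing independent gamma variables $y_l$ with shapes
$ku^0_l$. Integration by parts gives
$\E\{(ku^0_l-y_l)\psi_l+y_l\,\partial\psi_l/\partial y_l\}=0$. Here
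$y_l\,\partial\psi_l/\partial y_l=u_l\bar\partial_l\psi_l$. Also, the total of each half has mean
$k$ and is independent of $u$, so $\E y_l\psi_l=k\E u_l\psi_l$.

Take $\chi$ from \eqref{cut} with $(t_1,t_2,\eta_1,\eta_2)=(1/6,1/5,2\eta,\eta)$. Then
$\chi(u^0)=1$ and
\[
\chi^2(u)-1=\int_0^1\sum_l(u_l-u^0_l)\,(\bar\partial_l\chi^2)(u^0+t(u-u^0))\,dt .
\]
By \eqref{dir} and regularity, $\int\chi^2d\Pi_0=1-O(1/k)$. This is at least $1/2$ once $k$ exceeds
a constant $k_0$. For such $k$, let $\Pi$ be the probability measure proportional to
$\chi^2d\Pi_0$. It is concentrated on $\mathcal D$, and $\Pi\le2\Pi_0$.

\begin{lemma}\label{lem:G2}
Let $k\ge k_0$, and let $u\sim\Pi$ and $\gamma\sim\pi$ be independent. There is
$G_2=G_2(a,u,\gamma)$ such that $\E(G_2\mid a,\gamma)=0$ and
\[
\big\|G_2+\tfrac12H^{-1}I_2(M)\big\|_{L^2}^2\le Ck/m^3 .
\]
\end{lemma}

\begin{proof}
Write $e\ni l$ if the $l$th entry of $T_e$ is one. Define
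\[
Q_{lf}=-\frac12H^{-1}\sum_{e\ni l}\frac{\lambda_e}{mu_l}M_{ef},\qquad
W_l=\sum_fQ_{lf}\varepsilon_f .
\]
For $e=(i,j)$, the weight $\lambda_e/(mu_l)$ is $u'_jw_{ij}$ if $l=i$ and is $u_iw_{ij}$ if $l=n+j$.
Hence $m^2Q_{lf}$ is regular, however small $u_l$ may be.

By \eqref{orth}, $\sum_e\lambda_eM_{ef}=\sum_g\lambda_g\tZ_gP_{gf}=0$. So each of the $p$
components of $(u_lQ_{lf})_l$ sums to zero over each half. Consequently,
$\sum_lu_lQ_{lf}\bar\partial_l$ is differentiation in the direction $(u_lQ_{lf})_l$. In this
direction, $mu$ changes by the margins of the array $(-\frac12H^{-1}\lambda_eM_{ef})_e$. The first
formula in \eqref{ders} and the additivity of $M_{ef}$ in $e$ give
\begin{equation}\label{key}
\sum_lu_lQ_{lf}\,\bar\partial_l\log\lambda_g=-\frac12H^{-1}\sum_eP_{ge}\lambda_eM_{ef}
=-\frac12H^{-1}M_{gf}.
\end{equation}

Now set
\[
G_2=\sum_l\big\{k(u^0_l-u_l)W_l+u_l\bar\partial_lW_l+u_lW_l\,\bar\partial_l\log(\chi^2\mathcal L)\big\}.
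\]
For fixed $a$ and $\gamma$, the functions $\psi_l=\chi^2\mathcal LW_l$ are smooth on $\mathcal S$.
Applying \eqref{dir} to them gives $\E(G_2\mid a,\gamma)=0$.

We have $\bar\partial_l\log\mathcal L=\sum_g\varepsilon_g\bar\partial_l\log\lambda_g$ and
$\bar\partial_l\varepsilon_f=-\lambda_f\bar\partial_l\log\lambda_f$. By \eqref{key},
\begin{align*}
\sum_lu_lW_l\,\bar\partial_l\log\mathcal L&=-\frac12H^{-1}\sum_{f,g}M_{gf}\varepsilon_g\varepsilon_f,\\
\sum_lu_l\bar\partial_lW_l&=\frac12H^{-1}\sum_f\lambda_fM_{ff}
+\sum_f\varepsilon_f\sum_lu_l\bar\partial_lQ_{lf}.
\end{align*}
Hence $G_2=-\frac12H^{-1}I_2(M)+I_1(Y)+I_1(Y')$, where
\[
Y_f=k\sum_l(u^0_l-u_l)Q_{lf},\qquad
Y'_f=-\frac12H^{-1}M_{ff}+\sum_lu_l\Big(\bar\partial_lQ_{lf}+2Q_{lf}\frac{\bar\partial_l\chi}\chi\Big).
\]
We have $\|Y'_f\|\le Cm^{-2}/\chi$. Since $d\Pi\le2\chi^2d\Pi_0$, it follows that
$\E\|I_1(Y')\|^2\le Cm^{-3}$.

For $Y$, apply \eqref{dir} again, this time to $\psi_l=\chi^2\sum_f\lambda_fQ_{lf}^\top Y_f$. The
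functions $m^2Y_f/k$ are regular, and hence so are $m^3\psi_l/k$. For every $\gamma$ in the support
of $\pi$,
\[
\int\chi^2\sum_f\lambda_f\|Y_f\|^2\,d\Pi_0=\int\sum_lk(u^0_l-u_l)\psi_l\,d\Pi_0
=-\int\sum_lu_l\bar\partial_l\psi_l\,d\Pi_0\le\frac{Ck}{m^3}.
\]
Thus $\E\|I_1(Y)\|^2\le Ck/m^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{mse} and its oracle version, uniformly in $u\in\mathcal D$,
\begin{equation}\label{gap}
\mathcal R(v^\top\hg_\phi,u)=\mathcal R(v^\top\hg^{\,o}_\phi,u)+\mathcal C(u)+o(m^{-2}).
\end{equation}

\emph{Upper bound.} For fixed $u$, the oracle's best estimator is $v^\top\E(\gamma\mid a,u)$. We
have
\[
\hg^{\,o}_\phi-\E(\gamma\mid a,u)=\E(\hg^{\,o}_\phi-\gamma-G_1\mid a,u).
\]
By Lemma \ref{lem:G1},
$\mathcal R(v^\top\hg^{\,o}_\phi,u)-\mathcal R^*(u)\le\{C\delta^2+o(1)\}m^{-2}$. Combine this with
\eqref{gap} and $\mathcal C(u)\ge cm^{-2}$. For $\widehat t=v^\top\hg_\phi$, the ratio in the
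theorem is at most $1+C\delta^2+o(1)$, uniformly on $\mathcal D$.

\emph{Choice of the prior.} In case (i), take $k=m^{1/2}$. In case (ii), take
$k=144\log m/(\tau^2\min_lu^0_l)$. In both cases $k\to\infty$ and $k=o(m)$. We claim that
\begin{equation}\label{out}
\Pi(\mathcal N^c)=O(m^{-3}).
\end{equation}
Only case (ii) needs an argument. A gamma variable $y$ of shape $s$ satisfies the Chernoff bound
$\mathbb P(|y/s-1|>\tau/3)\le2e^{-s\tau^2/36}$. Apply it to the $2n$ variables $y_l$ and to the two
totals. If none of them deviates, then $\max_l|u_l/u^0_l-1|\le\tau$. The exceptional event has
$\Pi_0$-probability at most $(4n+4)m^{-4}$. Finally, $n\le1/\min_lu^0_l\le m$ for large $m$. This
proves \eqref{out}.

\emph{Lower bound.} Let $(u,\gamma)\sim\Pi\otimes\pi$, and put $t^*=\E(v^\top\gamma\mid a)$. Both
$G_1$ and $G_2$ have conditional mean zero given $a$. By \eqref{stoch} and Lemmas \ref{lem:G1} and
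\ref{lem:G2},
\begin{equation}\label{near}
\|v^\top\hg_\phi-t^*\|_{L^2}\le\|\hg_\phi-\gamma-G_1-G_2\|_{L^2}\le\{C\delta+o(1)\}/m .
\end{equation}
We may restrict attention to estimators with $|\widehat t|\le R+1$, since truncation does not
increase the risk. Two applications of the Pythagorean identity give
\begin{equation}\label{pyth}
\|\widehat t-v^\top\gamma\|_{L^2}^2=\|v^\top(\hg_\phi-\gamma)\|_{L^2}^2
+\|\widehat t-t^*\|_{L^2}^2-\|v^\top\hg_\phi-t^*\|_{L^2}^2 .
\end{equation}
Drop the middle term on the right. Then use \eqref{gap}, \eqref{near} and
$\mathcal R(v^\top\hg^{\,o}_\phi,u)\ge\mathcal R^*(u)$. Uniformly in $\widehat t$, we get
\[
\int\{\mathcal R(\widehat t,u)-\mathcal R^*(u)-\mathcal C(u)\}\,d\Pi(u)\ge-\{C\delta^2+o(1)\}m^{-2}.
\]
The integrand is bounded. By \eqref{out}, its supremum over $\mathcal N$ obeys a lower bound of the
same form. Since $\mathcal C(u)\ge cm^{-2}$, the supremum of the ratio is at least
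$1-C\delta^2-o(1)$. Let $m\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unb}]
Take $\pi$ supported in $\Theta$, and keep the prior and notation of the previous proof. Put
$b=\|v^\top\phi\|_{L^2}$, and note that $b\le C$ uniformly in $\delta$. Integration by parts in
$\gamma$ gives
\[
\E\,v^\top(\nabla\phi)J^{-1}v
=-\E\big[(v^\top\phi)\,v^\top(\dv J^{-1}+J^{-1}\nabla\log\pi)\big]\ge-b^2-C\delta .
\]
Hence, by \eqref{mse},
\[
\|v^\top(\hg_\phi-\gamma)\|_{L^2}^2\ge
\E\,v^\top\{H^{-1}+H^{-1}(\Omega+\Delta)H^{-1}\}v-\{b^2+C\delta+o(1)\}m^{-2}.
\]
The bias of $v^\top\hg_\phi$ is $v^\top\phi/m+o(1/m)$. The bias of $\widehat t$ has $L^2$-norm
$o(1/m)$, by hypothesis and \eqref{out}. Conditioning on $(u,\gamma)$ and using \eqref{near},
\[
\|\widehat t-t^*\|_{L^2}\ge\|\E(\widehat t-v^\top\hg_\phi\mid u,\gamma)\|_{L^2}
-\|v^\top\hg_\phi-t^*\|_{L^2}\ge\{b-C\delta-o(1)\}/m .
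\]
So $m^2\|\widehat t-t^*\|_{L^2}^2\ge b^2-C\delta-o(1)$. Insert these bounds in \eqref{pyth}. The
terms in $b^2$ cancel, and the prior average of the bracket in the theorem is at least
$-\{C\delta+o(1)\}m^{-2}$. The bracket is bounded, so by \eqref{out} the same holds for its supremum
over $\mathcal N\times\Theta$. Let $m\to\infty$ and then $\delta\to0$.
\end{proof}

\end{document}
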